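# EXISTENCE THEOREMS FOR THE IMPLICIT COMPLEMENTARITY PROBLEM WITHOUT STRONG CONTINUITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Isac and Goeleven obtained solutions of the implicit complementarity problem for strongly continuous mappings $S,T$ on Galerkin cones of reflexive spaces. Their hypotheses include $\langle S(x),T(x)\rangle\le\langle x,T(x)\rangle$ and a boundary condition. We show that this inequality lets compactness of $S$ replace compactness of $T$, on any closed convex cone of any Banach space. Suppose that $S$ is a continuous 1-set contraction into the cone, $T$ is norm-to-weak* continuous, and the boundary condition holds with test vectors in a compact set. Then weak compactness and pseudomonotonicity are needed only along approximate fixed point sequences of $S$, and not at all if $S$ is condensing. The constant 1 is optimal on every cone that is not locally compact. For such cones in uniformly smooth, strictly convex spaces, we also determine the continuous pseudocontractive self-maps $S$ for which the inequality and a Karamardian condition give a solution for every continuous $T$. They are exactly those whose fixed point set is nonempty and locally compact.

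**KEY WORDS AND PHRASES.** Implicit Complementarity Problem, Condensing Mappings, Pseudomonotone Operators, Pseudocontractions.

**2020 AMS SUBJECT CLASSIFICATION CODES.** 49J40, 47H08, 90C33.

## 1. INTRODUCTION.

The Implicit Complementarity Problem asks for a point $x$ at which $S(x)$ lies in a cone $K$, $T(x)$ lies in the dual cone, and the two vectors are orthogonal. It goes back to the work of Bensoussan and Lions on impulse control [3].

Continuing [11], Isac and Goeleven [13] proved existence theorems for $K$-valued mappings $S$ satisfying

$$\langle S(x),T(x)\rangle\le\langle x,T(x)\rangle. \tag{A}$$

They combined (A) with a boundary condition of one of the following two types, for some $r>0$:

**(B)** there is $v\in K$ with $\|v\|<r$ such that $\langle x-v,T(x)\rangle\ge0$ for all $x\in K$ with $\|x\|=r$;

**(C)** for every $x\in K$ with $\|x\|\ge r$ there is $v_x\in K$ with $\|v_x\|<r$ and $\langle S(x)-v_x,T(x)\rangle>0$.

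The second is a condition of Karamardian's type [15]. Their Theorems 3 and 5 treat (B) and (C) on locally compact cones. Their Theorems 4 and 6 go beyond local compactness, but require a reflexive space, a Galerkin cone, a mapping $S$ subordinate to the Galerkin approximation, and weak-to-norm sequential continuity ("strong continuity") of both $S$ and $T$.

Later work used exceptional families [12], the Skrypnik degree in Hilbert space [5], KKM arguments [10], [7], and continuity or monotonicity of $T$ relative to $S$ [2]. Under (A), every solution of the explicit problem ($S=I$) solves the implicit one, so the explicit theory also applies. It covers pseudomonotone operators in the sense of Brézis [4], completely continuous fields (see [20] for recent results), and operators satisfying a strict inequality outside a compact set [1]. This reduction makes no use of the compactness properties of $S$.

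In this paper we show that these properties can replace the usual assumptions on $T$. Our main result is Theorem 3. By its Corollary 1, Theorem 4 of [13] holds for every closed convex cone of every Banach space, with $T$ only norm-to-weak* continuous and $S$ only condensing, possibly discontinuous. Moreover, (A) is needed only up to a compact perturbation, and the vector $v$ in (B) may vary in a compact set.

Under (C) the situation is different. Theorem 5 gives a necessary and sufficient condition on $S$ for ordinary continuity of $T$ to suffice, when $S$ is a continuous pseudocontraction on a non-locally compact cone of a uniformly smooth, strictly convex space. Theorem 6 shows that the compactness hypotheses of Theorem 3 are sharp. To our knowledge these results are new. We do not claim that they contain those of [2], [5], [12], whose hypotheses are of a different kind.

## 2. THE PROBLEM AND PRELIMINARIES.

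Throughout, $E$ is a real Banach space and $K\subset E$ is a closed convex cone, not necessarily pointed, with dual cone $K^*$. For a cone $D$ we write $D_r=\{x\in D:\|x\|\le r\}$ and $D_r^<=\{x\in D:\|x\|<r\}$.

Let $X\subset E$ be closed and convex, and let $S:X\to E$ and $T:X\to E^*$. The problem is

$$ICP(T,S,K):\quad\text{find }x\in X\text{ with }S(x)\in K,\ \ T(x)\in K^*,\ \ \langle S(x),T(x)\rangle=0.$$

By [13, Proposition 1], $x$ is a solution if and only if

$$S(x)\in K\quad\text{and}\quad\langle y-S(x),T(x)\rangle\ge0\quad\text{for all }y\in K. \tag{1}$$

We call $T$ **demicontinuous** if it is continuous from the norm topology to the weak* topology. By the uniform boundedness principle we then have

$$x_n\to x,\ \ z_n\to z\quad\Longrightarrow\quad\langle z_n,T(x_n)\rangle\to\langle z,T(x)\rangle. \tag{2}$$

The next definition restricts Brézis' notion of pseudomonotonicity [4] to a single sequence. Let $G:X\to E$. A sequence in $X$ is **regular** for $(T,G)$ if it has a subsequence $(x_n)$ converging weakly to a point $x$ such that $G(x)\in K$ and

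$$\limsup_n\langle G(x_n)-G(x),T(x_n)\rangle\le0\ \Longrightarrow\ \langle G(x)-y,T(x)\rangle\le\liminf_n\langle G(x_n)-y,T(x_n)\rangle\quad\forall y\in K. \tag{3}$$

If $G$ is continuous and $T$ is demicontinuous, then by (2) every sequence in $G^{-1}(K)$ with a norm convergent subsequence is regular. If $E$ is reflexive and $T$ is pseudomonotone in Brézis' sense, for instance strongly continuous, then every bounded sequence in $X\cap K$ is regular for $(T,I)$.

Let $\alpha$ be Kuratowski's measure of noncompactness. It vanishes exactly on relatively compact sets, is monotone, subadditive and positively homogeneous, and is unchanged by taking closed convex hulls. Also $\alpha(A\cup B)=\max(\alpha(A),\alpha(B))$.

A single-valued or point-to-set mapping $S$ with bounded domain and range is a **1-set contraction** if $\alpha(S(A))\le\alpha(A)$ for every subset $A$ of its domain. It is **condensing** if, in addition, the inequality is strict whenever $\alpha(A)>0$. Continuity is not part of these definitions.

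**THEOREM 1.** Let $C\subset E$ be nonempty, bounded, closed and convex, and let $\Psi:C\to2^C$ have closed graph and nonempty convex values. If there is $k<1$ with $\alpha(\Psi(A))\le k\alpha(A)$ for all $A\subset C$, then $\Psi$ has a fixed point.

**PROOF.** See Himmelberg, Porter and Van Vleck [9]. ∎

If $E$ is uniformly smooth, its normalized duality mapping $J:E\to E^*$ is single-valued and norm continuous. A mapping $S:K\to K$ is then called a **pseudocontraction** if

$$\langle S(x)-S(y),J(x-y)\rangle\le\|x-y\|^2\quad\text{for all }x,y\in K.$$

Nonexpansive mappings have this property. In a Hilbert space it means that $I-S$ is monotone.

**THEOREM 2.** Let $E$ be uniformly smooth and let $S:K\to K$ be a continuous pseudocontraction with fixed point set $N\ne\emptyset$. For $u\in K$ and $0<\lambda<1$, the equation $x=(1-\lambda)S(x)+\lambda u$ has a unique solution $Q_\lambda(u)\in K$. As $\lambda\to0$, $Q_\lambda(u)$ converges in norm to a point $Q(u)\in N$.

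**PROOF.** Existence is due to Deimling [6] and convergence to Reich [21]. See also [19]. ∎

Subtracting the equations for $u$ and $u'$ and pairing with $J(Q_\lambda(u)-Q_\lambda(u'))$ shows that $Q_\lambda$ is nonexpansive. Its fixed point set is $N$. Hence $Q$ is a nonexpansive retraction onto $N$, and $N$ is convex if $E$ is strictly convex.

The following fact comes from Whitley's proof of the Eberlein–Šmulian theorem [22].

**PROPOSITION 1.** Let $A_1,A_2,\dots\subset E$, and let $\xi\in E^{**}$ belong to the weak* closure of every $A_n$. Then there are $x_n\in A_n$ such that every weakly convergent subsequence of $(x_n)$ has limit $\xi$.

**PROOF.** We choose inductively the points $x_n$ and increasing finite subsets $\Phi_n$ of the unit ball of $E^*$. Put $Y_n=\operatorname{span}\{\xi,x_1,\dots,x_{n-1}\}\subset E^{**}$. Choose $\Phi_n$ so that $\max_{f\in\Phi_n}|\eta(f)|\ge\|\eta\|/2$ for all $\eta\in Y_n$. Then choose $x_n\in A_n$ with $|(x_n-\xi)(f)|<1/n$ for all $f\in\Phi_n$.

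Let $\Phi=\bigcup\Phi_n$, and let $Y$ be the norm closure of $\bigcup Y_n$. Then $\sup_{f\in\Phi}|\eta(f)|\ge\|\eta\|/2$ on $Y$. If $x$ is the weak limit of a subsequence, then $x-\xi$ belongs to $Y$ and vanishes on $\Phi$. Hence $x=\xi$. ∎

We use the next proposition to construct unsolvable problems. Part (b) is a variant of Klee's construction of a closed ray in a noncompact convex set [16].

**PROPOSITION 2.** Let $Z$ be a metric space and let $p,q:Z\to E$ be continuous.

(a) If the segment $[p(x),q(x)]$ never contains $0$, there is a continuous $T:Z\to E^*$ with $\langle p(x),T(x)\rangle>0$ and $\langle q(x),T(x)\rangle>0$ for all $x$.

(b) If $C\subset E$ is bounded, closed, convex and not compact, there is a continuous $g:Z\to C$ with $g(x)\notin[p(x),q(x)]$ for all $x$.

**PROOF.** (a) By the Hahn–Banach theorem, each point has a neighbourhood on which one fixed functional satisfies both inequalities. Combine these functionals by a locally finite partition of unity.

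(b) Since $C$ is bounded but not totally bounded, there are $\delta>0$ and $u_0,u_1,\dots\in C$ with $\operatorname{dist}(u_{n+1},L_n)\ge\delta$, where $L_n=\operatorname{span}\{u_0,\dots,u_n\}$. Let $d=\operatorname{diam}C$, and put $\gamma(n+\sigma)=(1-\sigma)u_n+\sigma u_{n+1}$ for $0\le\sigma\le1$. For $n\ge1$,

$$\operatorname{dist}(\gamma(n+\sigma),L_{n-1})\ge\max(\sigma\delta,\ \delta-\sigma d)\ge c:=\frac{\delta^2}{\delta+d}.$$

Therefore $\|\gamma(t')-\gamma(t)\|\ge c$ whenever $t'\ge t+2$.

Fix $x\in Z$. The set of $t$ for which $\gamma(t)$ is within $c/3$ of $[p(x),q(x)]$ is bounded. Otherwise this compact segment would contain infinitely many points at mutual distances at least $c/3$. So there are $t_x\ge0$ and an open neighbourhood $O_x$ of $x$ such that $\gamma(t)\notin[p(x'),q(x')]$ for $t\ge t_x$ and $x'\in O_x$.

Take a locally finite partition of unity $(\theta_i)$ with $\theta_i$ supported in $O_{x_i}$, and put $\varphi=\sum_i t_{x_i}\theta_i$. For each $x$ there is $i$ with $\theta_i(x)>0$ and $\varphi(x)\ge t_{x_i}$. Thus $g=\gamma\circ\varphi$ has the required property. ∎

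## 3. PRINCIPAL RESULTS.

In the main theorem we allow $S$ to be point-to-set, because this will let us treat discontinuous mappings. A continuous single-valued $S$ automatically has closed graph and convex values.

The setting of [13] is the case $D=K$, $m=0$. There, assumption 1°) below is exactly (A) on $K_r$, assumption 2°) follows from (B), and assumption 3°) concerns only sequences with $x_n-S(x_n)\to0$.

**THEOREM 3.** Let $K\subset D$ be closed convex cones in a Banach space $E$, and let $r>0$. Let $m:D_r\to D$ be continuous with relatively compact range, and put $G=I-m$. Let $T:D_r\to E^*$ be demicontinuous. Let $S:D_r\to2^D$ be a 1-set contraction with closed graph and nonempty convex values. Assume:

1°) if $x\in D_r$, $s\in S(x)$ and $G(x)-ts\in K$ for some $t\in[0,1)$, then $s\in K$ and $\langle s,T(x)\rangle\le\langle G(x),T(x)\rangle$;

2°) there is a compact set $W\subset D_r^<$ such that, for each $x\in D$ with $\|x\|=r$, some $w\in W$ satisfies $w-m(x)\in K$ and $\langle x-w,T(x)\rangle\ge0$;

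3°) every **coincidence sequence**, that is, every sequence in $D_r$ with $G(x_n)\in K$ and $\operatorname{dist}(G(x_n),S(x_n))\to0$, is regular for $(T,G)$.

Then there is a solution $x_*\in D_r$ of $ICP(T,G,K)$ such that

$$S(x_*)\subset K\quad\text{and}\quad\langle s,T(x_*)\rangle=0\quad\text{for all }s\in S(x_*).$$

In particular, $x_*$ solves $ICP(T,S,K)$ if $S$ is single-valued. Moreover, either $\|x_*\|=r$ or $x_*$ is the weak limit of a coincidence sequence.

**PROOF.** Replacing $W$ by $\overline{\operatorname{co}}(W\cup\{0\})$, we may assume that $W$ is nonempty and convex. Put $\rho=\max_{w\in W}\|w\|<r$. For $\|x\|=r$, let $W(x)$ be the nonempty convex set of all $w\in W$ with the two properties in 2°). For $\|x\|<r$, put $W(x)=W$.

*Step 1: finitely many test vectors.* We combine a homotopy of Leray–Schauder type with a nonlinear form of Minty's perturbation argument [18].

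Let $F\subset K$ be finite and nonempty, and put $P=\operatorname{co}F$. Let $U(x)$ be the set of minimizers of $\langle\,\cdot\,,T(x)\rangle$ on $P$. Take $\varepsilon\in(0,1)$ so small that

$$(1-\varepsilon)\rho+\varepsilon\sup\{\|m(x)+u\|:x\in D_r,\ u\in P\}<r. \tag{4}$$

For $z\in D$, put $x=z$ if $\|z\|\le r$ and $x=rz/\|z\|$ otherwise. Let $\Psi(z)$ be the set of all vectors

$$(1-\varepsilon)\big[t(m(x)+s)+(1-t)w\big]+\varepsilon(m(x)+u) \tag{5}$$

with $s\in S(x)$, $w\in W(x)$, $u\in U(x)$, and

$$t=1\ \text{ if }\|z\|<r,\qquad t\in[0,1]\ \text{ if }\|z\|=r,\qquad t=0\ \text{ if }\|z\|>r.$$

The values of $\Psi$ are nonempty convex subsets of $D$. Its range is bounded, so $\Psi$ maps $D_R$ into itself for large $R$. For bounded $A\subset D$,

$$\Psi(A)\subset(1-\varepsilon)\operatorname{co}\Big(\big(m(D_r)+S(A\cap D_r)\big)\cup W\Big)+\varepsilon\big(m(D_r)+P\big).$$

Hence $\alpha(\Psi(A))\le(1-\varepsilon)\alpha(A)$.

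To see that the graph of $\Psi$ is closed, let $z_n\to z$, so that $x_n\to x$. Let $(t_n,s_n,w_n,u_n)$ be the parameters of a convergent sequence of points of $\Psi(z_n)$. Since $\alpha(\{s_n\})\le\alpha(\{x_n\})=0$, a subsequence of the parameters converges to some $(t,s,w,u)$. The value $t$ is allowed for $z$, we have $s\in S(x)$, and $u\in U(x)$ by (2). If $t<1$, then $\|x_n\|=r$ eventually, and $w\in W(x)$ by (2) and the continuity of $m$. If $t=1$, then $w$ does not affect (5). In both cases the limit belongs to $\Psi(z)$.

By Theorem 1 there is $z\in\Psi(z)$. If $\|z\|>r$, then $t=0$ and (4) gives $\|z\|<r$, which is absurd. So $z=x\in D_r$, and subtracting $m(x)$ from (5) gives

$$G(x)=(1-\varepsilon)ts+(1-\varepsilon)(1-t)(w-m(x))+\varepsilon u. \tag{6}$$

Either $t=1$ or $\|x\|=r$, so the last two terms belong to $K$. By 1°) we obtain $s\in K$ and $\langle G(x)-s,T(x)\rangle\ge0$. In particular $G(x)\in K$. The three coefficients in (6) add up to 1, so

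$$0=(1-\varepsilon)t\langle G(x)-s,T(x)\rangle+(1-\varepsilon)(1-t)\langle x-w,T(x)\rangle+\varepsilon\langle G(x)-u,T(x)\rangle.$$

The first two terms are nonnegative. Therefore $\langle G(x),T(x)\rangle\le\langle u,T(x)\rangle$. Since $u\in U(x)$, we conclude that

$$G(x)\in K\quad\text{and}\quad\langle G(x)-y,T(x)\rangle\le0\quad\text{for all }y\in F. \tag{7}$$

*Step 2: regularity of the approximate solutions.* Let $A(F,n)$ be the set of $x\in D_r$ which satisfy (7) and

$$\|x-t(m(x)+s)-(1-t)w\|\le1/n \tag{8}$$

for some $s\in S(x)$, $w\in W$ and $t\in[0,1]$, with $t=1$ if $\|x\|<r$. The vectors in (5) are bounded independently of $\varepsilon$. So Step 1, with $\varepsilon$ small, shows that $A(F,n)\ne\emptyset$.

Let $x_n\in A(F,n)$, with parameters $t_n,s_n,w_n$, and pass to a subsequence along which $t_n\to t$. There are two cases.

I) $t=1$. Then (8) gives $G(x_n)-s_n\to0$, so the subsequence is a coincidence sequence.

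II) $t<1$. Then $\|x_n\|=r$ eventually, and by (8) the set $\{x_n-ts_n\}$ is relatively compact. Hence

$$\alpha(\{x_n\})\le t\,\alpha(\{s_n\})\le t\,\alpha(\{x_n\}).$$

So $\alpha(\{x_n\})=0$, and a further subsequence converges in norm to a point of norm $r$.

In both cases the subsequence, and therefore the original sequence, is regular.

*Step 3: passage to the limit.* We follow the scheme of Brézis [4]. The sets $A(F,n)$ are bounded and have the finite intersection property. Hence some $\xi\in E^{**}$ lies in the weak* closure of all of them.

Apply Proposition 1 and Step 2 with $F=\{0\}$. We find that $\xi$ is a point $x_*\in D_r$ with $G(x_*)\in K$. We also find that either $\|x_*\|=r$ or $x_*$ is the weak limit of a coincidence sequence.

Now let $y\in K$, and apply Proposition 1 with $F=\{G(x_*),y\}$. By Step 2 the resulting sequence has a weakly convergent subsequence $(x_n)$ satisfying (3), and its limit must be $x_*$. By (7),

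$$\langle G(x_n)-G(x_*),T(x_n)\rangle\le0\quad\text{and}\quad\langle G(x_n)-y,T(x_n)\rangle\le0.$$

Thus (3) gives $\langle G(x_*)-y,T(x_*)\rangle\le0$. By (1), $x_*$ solves $ICP(T,G,K)$.

Finally, let $s\in S(x_*)$. Assumption 1°) with $t=0$ gives $s\in K$ and

$$0\le\langle s,T(x_*)\rangle\le\langle G(x_*),T(x_*)\rangle=0.\qquad∎$$

When $S$ is condensing, both assumption 3°) and the continuity of $S$ can be dropped.

**COROLLARY 1.** Let $K\subset D$ be closed convex cones in a Banach space. Let $m:D_r\to D$ be continuous with relatively compact range, and put $G=I-m$. Let $T:D_r\to E^*$ be demicontinuous, and let $S:D_r\to K$ be any single-valued condensing mapping. Assume 2°) of Theorem 3 and

$$\langle S(x),T(x)\rangle\le\langle x-m(x),T(x)\rangle\quad\text{for all }x\in D_r. \tag{9}$$

Then $ICP(T,S,K)$ and $ICP(T,G,K)$ have a common solution $x_*\in D_r$. If $S$ is continuous, $x_*$ can be chosen so that $\|x_*\|=r$ or $S(x_*)=G(x_*)$.

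**PROOF.** For $A\subset D_r$ let $A^\delta=\{x\in D_r:\operatorname{dist}(x,A)<\delta\}$, and define

$$\widehat S(x)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,S(\{x\}^\delta)\subset K.$$

This mapping has closed graph and convex values, and $S(x)\in\widehat S(x)$. It is a 1-set contraction, because $\alpha(\widehat S(A))\le\alpha(S(A^\delta))\le\alpha(A)+2\delta$ for every $\delta>0$.

If $x_n\to x$, then $\{S(x_n)\}$ is relatively compact. By (2) and (9), each of its cluster points $s$ satisfies $\langle s,T(x)\rangle\le\langle G(x),T(x)\rangle$. Hence

$$\lim_{\delta\to0}\ \sup_{x'\in\{x\}^\delta}\langle S(x'),T(x)\rangle\le\langle G(x),T(x)\rangle.$$

This proves 1°) for $\widehat S$.

Let $s_n\in\widehat S(x_n)$ and $G(x_n)-s_n\to0$. Choose finite sets $F_n\subset\{x_n\}^{1/n}$ with $\operatorname{dist}(s_n,\operatorname{co}S(F_n))<1/n$, and put $A=\bigcup F_n$. Since $m$ has relatively compact range,

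$$\alpha(A)\le\alpha(\{x_n\})=\alpha(\{s_n\})\le\alpha(S(A)).$$

As $S$ is condensing, all these numbers vanish. So coincidence sequences are relatively compact, and 3°) holds.

Now apply Theorem 3 to $\widehat S$. If $S$ is continuous, then $\widehat S(x)=\{S(x)\}$, and every limit $x$ of a coincidence sequence satisfies $S(x)=G(x)$. ∎

**REMARK 1.** The four existence theorems for $ICP(T,S,K)$ in [13] follow from Corollary 1 with $D=K$ and $m=0$. In each of them $S(K_r)$ is a compact subset of $K$.

For [13, Theorems 3 and 4], take $W=\{v\}$, where $v$ is the vector denoted there by $S(u_0)$. In the Galerkin case, (B) passes from the approximating subcones to $K$ by continuity.

For [13, Theorem 5], (A) and (C) give $\langle x-v_x,T(x)\rangle>0$ on the compact set $\{x\in K:\|x\|=r\}$. So finitely many of the $v_x$ form a suitable $W$. By (C), the solution has norm less than $r$.

For [13, Theorem 6], fix $R>r$. For each $x\in K_R$ there is $v\in K_R^<$ with $\langle x-v,T(x)\rangle\ge0$. Indeed, if $\|x\|<R$ take $v=x$. Otherwise approximate $x$ by points $x_n$ of the subcones and take a weak cluster point of $(v_{x_n})$.

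Suppose that $ICP(T,I,K)$ has no solution in $K_R$. Moving $v$ slightly towards a vector $y$ that violates (1) for this problem gives $w\in K_R^<$ with $\langle x-w,T(x)\rangle>0$. So the sets $\{x\in K_R:\langle x-w,T(x)\rangle\le0\}$, $w\in K_R^<$, have empty intersection. They are weakly compact, by reflexivity and strong continuity. Hence 2°) holds at radius $R$ with a finite $W$, and Corollary 1 gives a contradiction. A weak limit of solutions as $R\downarrow r$ then solves both problems in $K_r$.

**REMARK 2.** Strong continuity is very restrictive in the presence of (B). Suppose that $K$ contains a weakly null sequence of unit vectors $e_n$, as do the positive cones of $\ell^p$ and $L^p(0,1)$ for $1<p<\infty$. Every $x\in K_r^<$ is then a weak limit of points $x+\lambda_ne_n\in K$ of norm $r$. If $T$ is strongly continuous, (B) gives $\langle x-v,T(x)\rangle\ge0$ on all of $K_r$. Putting $x=v+\lambda(y-v)$ with $y\in K$ and letting $\lambda\downarrow0$, we see that $v$ solves $ICP(T,I,K)$. So on these cones, [13, Theorem 4] applies only when the given vector $v$ is already a solution.

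**REMARK 3.** The opposite extreme of Theorem 3 is $D=E$, $S=G$. Then 1°) is automatic, and 3°) holds if $E$ is reflexive, $m$ is strongly continuous, and $T$ is bounded and pseudomonotone. This case belongs to the known theory of quasi-variational inequalities; compare [4], [14].

There are also intermediate cases. Let $E=E_1\times E_2$ with the maximum norm, let $m=0$, and let $S(x_1,x_2)=(x_1,S_2(x_1,x_2))$, where $S_2$ is continuous with relatively compact range. Then 3°) has to be checked only for sequences whose second components converge in norm.

We turn to condition (C), where the vectors $v_x$ need not lie in a compact set. For a pseudocontraction $S$, regularity is needed only on the fixed point set itself.

**THEOREM 4.** Let $E$ be uniformly smooth and strictly convex. Let $S:K\to K$ be a continuous pseudocontraction with fixed point set $N\ne\emptyset$, and let $T:K\to E^*$ be demicontinuous. Assume:

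1°) (A) holds on $K$, and (C) holds for some $r>0$;

2°) every bounded sequence in $N$ is regular for $(T,I)$.

Then $ICP(T,S,K)$ has a solution $x_*\in N$ with $\|x_*\|<r$.

**PROOF.** Let $u\in K$ and $x=Q_\lambda(u)$. Then $\lambda(u-x)=(1-\lambda)(x-S(x))$, so (A) gives $\langle u-x,T(x)\rangle\ge0$. By Theorem 2 and (2),

$$\langle u-Q(u),T(Q(u))\rangle\ge0\quad\text{for all }u\in K. \tag{10}$$

Fix $z\in N$ and put $C=\{x\in K:\|x-z\|\le r+\|z\|\}$. Then $K_r\subset C$ and $Q(C)\subset N\cap C$.

Let $F\subset C$ be finite and nonempty. The finite-dimensional Hartman–Stampacchia theorem [8], applied to $T\circ Q$ on $\operatorname{co}F$, gives $u\in\operatorname{co}F$ with $\langle y-u,T(Q(u))\rangle\ge0$ for all $y\in F$. Adding (10), we see that $Q(u)$ belongs to

$$A(F)=\{x\in N\cap C:\langle y-x,T(x)\rangle\ge0\ \text{ for all }y\in F\}.$$

The set $N\cap C$ is bounded, closed and convex, hence weakly compact. So some $x_*\in N\cap C$ lies in the weak closure of every $A(F)$. For $y\in C$, apply Proposition 1 with $A_n=A(\{x_*,y\})$. The resulting sequence is regular by 2°), and (3) yields

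$$\langle y-x_*,T(x_*)\rangle\ge0\quad\text{for all }y\in C. \tag{11}$$

Since $S(x_*)=x_*$ and $K_r\subset C$, condition (C) forces $\|x_*\|<r$. For any $y\in K$, the point $x_*+\lambda(y-x_*)$ then lies in $C$ for small $\lambda>0$. So (11) holds for all $y\in K$, and $x_*$ is a solution by (1). ∎

The existence of a fixed point of $S$ cannot be dispensed with, whatever the space.

**PROPOSITION 3.** Let $K$ be a closed convex cone, not locally compact, in any Banach space. Let $S:K\to K$ be continuous and without fixed points. Then there is a continuous $T:K\to E^*$ which satisfies (A) on $K$ and (C) with $r=2$ and $v_x\in K_1$, but for which $ICP(T,S,K)$ has no solution.

**PROOF.** Put $p(x)=x-S(x)\ne0$ and $\Lambda(x)=(1+\|S(x)\|)/\|p(x)\|$. Since $K_1$ is not compact, Proposition 2(b) gives a continuous $g:K\to K_1$ with

$$g(x)\notin[S(x),\,S(x)+\Lambda(x)p(x)].$$

For $\lambda>\Lambda(x)$ we have $\|S(x)+\lambda p(x)\|>1$. Hence $g(x)\ne S(x)+\lambda p(x)$ for all $\lambda\ge0$, and so $0\notin[p(x),S(x)-g(x)]$.

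Proposition 2(a) now gives a continuous $T$ with

$$\langle x-S(x),T(x)\rangle\ge0\quad\text{and}\quad\langle S(x)-g(x),T(x)\rangle>0\quad\text{for all }x\in K. \tag{12}$$

The first inequality is (A). The second gives (C) with $v_x=g(x)$, and it shows that (1) fails at every point. ∎

**THEOREM 5.** Let $E$ be uniformly smooth and strictly convex, for instance a Hilbert space or $L^p$ with $1<p<\infty$. Let $K\subset E$ be a closed convex cone which is not locally compact. Let $S:K\to K$ be a continuous pseudocontraction with fixed point set $N$. The following are equivalent:

1°) $ICP(T,S,K)$ is solvable for every demicontinuous $T:K\to E^*$ satisfying (A) on $K$ and (C) for some $r>0$;

2°) the same holds for every norm continuous $T$ satisfying these conditions;

3°) $N$ is nonempty and locally compact.

**PROOF.** The set $N$ is closed and convex, so it is locally compact if and only if its bounded subsets are relatively compact. Thus 3°) implies 1°) by Theorem 4. Clearly 1°) implies 2°).

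Assume 2°). By Proposition 3, $N\ne\emptyset$. Suppose that $C=N\cap K_\rho$ is not compact for some $\rho>0$. Proposition 2(b) gives a continuous $g:K\to C$ with $g(x)\notin[S(x),x]$. Put $p(x)=x-S(x)$ and $T_0(x)=J(x-g(x))$. Since $g(x)$ is a fixed point of the pseudocontraction $S$,

$$\langle p(x),T_0(x)\rangle=\|x-g(x)\|^2-\langle S(x)-S(g(x)),J(x-g(x))\rangle\ge0. \tag{13}$$

Let $O=\{x\in K:\langle S(x)-g(x),T_0(x)\rangle>0\}$. This set is open in $K$. It contains $N$, because on $N$ the pairing equals $\|x-g(x)\|^2>0$. Thus $T_0$ satisfies both inequalities of (12) on $O$.

Let $x\in K\setminus N$, and suppose that $g(x)=S(x)+\lambda p(x)$ with $\lambda\ge0$. Then $x-g(x)=(1-\lambda)p(x)$, and (13) gives $(1-\lambda)\|p(x)\|^2\ge0$. So $\lambda\le1$ and $g(x)\in[S(x),x]$, a contradiction. Hence $0\notin[p(x),S(x)-g(x)]$. By Proposition 2(a), some continuous $T_1$ satisfies both inequalities of (12) on $K\setminus N$.

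Combine $T_0$ and $T_1$ by a partition of unity subordinate to the open cover $\{O,K\setminus N\}$. We obtain a continuous $T$ satisfying (12) on $K$. Then (A) holds, (C) holds with $r=\rho+1$ and $v_x=g(x)$, and there is no solution. This contradicts 2°). ∎

Finally, we show that Theorem 3 is sharp on every cone which is not locally compact.

**THEOREM 6.** Let $K$ be a closed convex cone, not locally compact, in any Banach space, and let $D=K$, $m=0$. Theorem 3 becomes false, even for single-valued norm continuous $S$ and $T$, after any one of the following changes:

(a) $S$ is only required to satisfy $\alpha(S(A))\le k\alpha(A)$, for a given $k>1$;

(b) assumption 3°) is omitted;

(c) the set $W\subset K_r^<$ is only required to be closed and convex.

In case (c), $S$ can be taken strongly continuous with one-dimensional range.

**PROOF.** Lin and Sternfeld [17] proved that every noncompact closed convex subset of a Banach space has a Lipschitz self-map whose displacement is bounded away from zero. So there are a Lipschitz $f_0:K_1\to K_1$ and $d>0$ with $\|x-f_0(x)\|\ge d$ on $K_1$. Let $\pi:K\to K_1$ be the radial retraction, and put

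$$f(x)=\min\{1,(3-\|x\|)^+\}\,f_0(\pi(x)).$$

Then $f:K\to K_1$ is Lipschitz, say with constant $L$, and it vanishes for $\|x\|\ge3$. If $\|x\|\le2$ and $\sigma=(\|x\|-1)^+$, then $\|x-f(x)\|\ge\max(d-\sigma,\sigma)\ge d/2$. If $\|x\|\ge2$, then $\|x-f(x)\|\ge1$.

By Proposition 2(a) there is a continuous $T$ with $\langle x-f(x),T(x)\rangle>0$ on $K$. For $0\le\theta<1$ put $S_\theta=(1-\theta)I+\theta f$. Then $S_\theta(K)\subset K$, (A) holds, and assumption 2°) holds with $r=3$ and $W=\{0\}$. There is no solution, because

$$\langle S_\theta(x)-f(x),T(x)\rangle=(1-\theta)\langle x-f(x),T(x)\rangle>0.$$

Taking $\theta=0$ proves (b). For $\theta>0$ there are no coincidence sequences, so 3°) holds. Since $S_\theta$ has Lipschitz constant at most $1+\theta L$, a small $\theta>0$ proves (a).

For (c), choose $e\in K$ and $e^*\in E^*$ with $\langle e,e^*\rangle=1$, and put $S(x)=(1+|\langle x,e^*\rangle|)e$. This mapping is strongly continuous and has no fixed point. Take $T$ from Proposition 3, with $r=2$ and $W=K_1$. Assumption 1°) holds, and adding the inequalities (12) gives the inequality in 2°) with $w=g(x)$. Assumption 3°) holds because $S(K_2)$ is relatively compact. Yet the problem has no solution. ∎
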